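\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathbb{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title[Stability and hue symmetry of color hallucinations]{Stability and hue symmetry of color hallucinations in a model of primary visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The neural field model of color hallucinations of Faugeras, Song and Veltz is equivariant under the rotations and reflections of the hue circle, and every planform they compute is fixed by a hue reflection. We ask whether a stable hallucination can be fixed by any such transformation. For their hue kernel and its parameter values, a balanced difference of Gaussians in space and zero firing threshold, the answer is no. At every gain, on the plane and on every square torus, each nonzero bounded stationary solution with a nontrivial hue symmetry is linearly unstable. No smallness, spatial symmetry or connection to a bifurcating branch is assumed. Above the critical gain it follows that a stable hallucination of a large cortex excites every hue in every disc of a fixed radius. Hue rotations are excluded at all thresholds, for hue-dependent solutions and broad hue kernels. For the cosine hue kernel, hue reflections are excluded up to the threshold $\log(2+\sqrt3)$, and this value cannot be increased. We also construct, for narrow hue kernels, stable solutions on a torus that show any given odd number of equally spaced hues at each point. The main step compares the spatial root mean square of an arbitrary solution with the tuning curve of a single hypercolumn.
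\end{abstract}

\maketitle

\section{Introduction}

Since Ermentrout and Cowan \cite{EC}, geometric visual hallucinations have been modeled by stationary solutions of neural field equations without input. Edge orientation was added to the theory in \cite{BCGTW}. Color was added by Faugeras, Song and Veltz \cite{FSV}, building on \cite{SFV}. Their field depends on two cortical coordinates, a saturation and a hue, and the group $O(2)$ acts on the hue. Spontaneous hue tuning in one hypercolumn, without the cortical coordinates, is studied in \cite{BRTC}.

The four families of planforms obtained in \cite{FSV} depend on the hue $\theta$ through a factor $\cos n\theta$. They are therefore fixed by a hue reflection and, if $n\ge2$, by a hue rotation. Both symmetries are visible in the percept. A solution fixed by a reflection shows only two opponent hues, at all points where the most active hue is unique. A solution fixed by a rotation of order $n$ activates $n$ different hues equally at each point. Stability is examined in \cite{FSV} numerically, in a reduced model whose colors lie on one diameter of the color disc. There, stripes of two opponent colors are stable. The reduced model, however, has no perturbations that turn the hue.

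This suggests the question treated here: \emph{can a stable hallucination of the full model keep a hue symmetry?} Normal forms answer such questions for small periodic solutions close to a bifurcation point, as in the selection between standing and traveling waves \cite{Kn,SK}. As observed in \cite{FSV}, the range of this local theory shrinks as the cortex grows. We know of no earlier result on the stability of solutions of the full model at finite amplitude.

We give an answer that holds at every gain and for all bounded solutions, whether periodic, localized or irregular. For the hue kernel of \cite{FSV}, a balanced spatial kernel and zero threshold, no nonzero stable solution has a hue symmetry. We also show that the restrictions on the threshold and on the width of the hue kernel cannot be dropped.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:stat} collects facts about stationary solutions. Hue rotations are treated in Section~\ref{sec:rot}. Hue reflections are treated in Section~\ref{sec:refl}, which contains our main result, Theorem~\ref{thm:refl}. Section~\ref{sec:stable} draws the consequences for stable hallucinations. Section~\ref{sec:ex} constructs stable symmetric solutions outside our hypotheses. Related work and the remaining cases are discussed in Section~\ref{sec:concl}.

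\section{The model}\label{sec:model}

The cortex $X$ is the plane $\R^2$ or a torus $\R^2/l\Z^2$. Functions on a torus are identified with periodic functions on the plane. A color is a point $c=(\varrho,\theta)$ of $\Omega_c=[0,1]\times\Sc$, where $\Sc=\R/2\pi\Z$. Here $\varrho$ is the squared saturation and $\theta$ is the hue, written $2\pi\varphi$ in \cite{FSV}. We put $dc=d\varrho\,d\theta/2\pi$ and $\Omega=X\times\Omega_c$. The membrane potential satisfies
\begin{equation}\label{eq:model}
\partial_tV=-V+W\Upsilon(V),\qquad \Upsilon(x)=\frac1{1+e^{-\gamma x+\varepsilon}},
\end{equation}
with gain $\gamma>0$ and threshold $\varepsilon\in\R$.

\subsection{Connectivity kernel}
The operator $W=W_s\otimes W_c$, with $W_c=W_m\otimes W_a$, is given by
\[
Wf(r,c)=\int_{\R^2\times\Omega_c}w_s(r-r')\,w_m(\varrho,\varrho')\,w_a(\theta-\theta')\,f(r',c')\,dr'dc'.
\]
The spatial and saturation kernels are
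\[
w_s(r)=\mu_se^{-|r|^2/2\alpha_s^2}-\nu_se^{-|r|^2/2\beta_s^2},\qquad
w_m(\varrho,\varrho')=\tfrac12e^{-\xi|\varrho-\varrho'|}.
\]
All parameters are positive, $\alpha_s<\beta_s$, and $w_s$ is balanced: $\int_{\R^2}w_s=0$. Unlike \cite{FSV}, we do not truncate the Gaussians. The hue kernel is either the \emph{exponential kernel} of \cite{FSV},
\begin{equation}\label{eq:wa}
w_a(\theta)=\mu e^{-\alpha|\theta|}-\nu e^{-\beta(\pi-|\theta|)},\qquad|\theta|\le\pi,\quad \mu,\nu,\alpha,\beta>0,
\end{equation}
or the \emph{cosine kernel} $w_a(\theta)=\cos\theta$, the tuned part of the kernel of the ring model \cite{BBS,BRTC}. The values used in \cite{FSV}, which we call the \emph{reference values}, are
\[
\alpha=0.3,\qquad\beta=0.4,\qquad\mu=0.6,\qquad\nu=0.69 .
\]
We say that the hue kernel is \emph{broad} if it is the cosine or if $\alpha,\beta\le2/\pi$. We say that it is \emph{opponent} if it is the cosine or if $\mu=\nu$ and $\alpha=\beta$. An opponent kernel satisfies $w_a(\theta+\pi)=-w_a(\theta)$. The reference kernel is broad but not opponent.

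\subsection{The spectrum of $W$}
The Fourier transform
\[
\hat w_s(k)=2\pi\mu_s\alpha_s^2\bigl(e^{-\alpha_s^2|k|^2/2}-e^{-\beta_s^2|k|^2/2}\bigr)
\]
is positive for $k\neq0$. Hence $W_s\ge0$ on $L^2(X)$. Its norm $\Lambda$ is the maximum of $\hat w_s$ over the wave vectors of $X$. The operator $W_m$ is also nonnegative, see \cite[Section 4]{FSV}. Since its kernel is positive, its largest eigenvalue $\lambda_m$ is simple and has a positive continuous eigenfunction $\mathsf e$. We normalize it by $\int_0^1\mathsf e^2=1$.

The operator $W_a$ multiplies $e^{ij\theta}$ by a number $\omega_j=\omega_{-j}$. For the cosine, $\omega_{\pm1}=1/2$ and the other $\omega_j$ vanish. For \eqref{eq:wa},
\begin{equation}\label{eq:omega}
\pi\omega_j=\frac{\mu\alpha\,(1-(-1)^je^{-\pi\alpha})}{\alpha^2+j^2}-(-1)^j\,\frac{\nu\beta\,(1-(-1)^je^{-\pi\beta})}{\beta^2+j^2}.
\end{equation}
For odd $j$ this is positive and decreasing in $|j|$. At the reference values and for even $j$,
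\begin{equation}\label{eq:even}
\pi\omega_j=\frac{0.1098\ldots}{0.09+j^2}-\frac{0.1974\ldots}{0.16+j^2}<0,
\end{equation}
because $(0.16+j^2)/(0.09+j^2)\le16/9$ and $0.11\times16/9<0.197$.

A function is \emph{antiperiodic} if it changes sign under $\theta\mapsto\theta+\pi$. Every function is the sum of an antiperiodic part and a $\pi$-periodic part. These are orthogonal, and $W$ respects the decomposition. On the space $H\subset L^2(\Omega)$ of real antiperiodic functions, $W$ is nonnegative with norm $\lambda=\Lambda\lambda_m\omega_1$. The corresponding critical gain is
\[
\gamma_c=2(1+\cosh\varepsilon)/\lambda .
\]

\section{Stationary solutions and their stability}\label{sec:stat}

From now on a \emph{solution} is a bounded function on $\Omega$ such that $V=W\Upsilon(V)$. Since $0<\Upsilon<1$, solutions are bounded and Lipschitz, with constants depending only on the kernel. They are also $C^1$ in $r$ and $\theta$.

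The linearization of \eqref{eq:model} at $V$ is $-1+Wp$, where $p=\Upsilon'(V)$ lies between two positive constants. On $L^2(\Omega)$ it is similar to the self-adjoint operator $-1+\sqrt p\,W\sqrt p$. The top $\sigma(V)$ of its spectrum is therefore given by
\begin{equation}\label{eq:sigma}
1+\sigma(V)=\sup_{0\ne b\in L^2(\Omega)}\frac{\langle b,Wb\rangle}{\int_\Omega|b|^2/p},
\end{equation}
where $b$ may be taken real or complex. We call $V$ \emph{stable} if $\sigma(V)\le0$ and \emph{unstable} otherwise. Thus stable solutions may have neutral modes, and unstable ones have perturbations that grow exponentially under the linearized flow.

\begin{lemma}\label{lem:limit}
Let $V_i$ be stable solutions on $X_i$ for parameters $(\gamma_i,\varepsilon_i)\to(\gamma,\varepsilon)$, with $\gamma>0$. Assume that $X_i=X$ for all $i$, or that $X=\R^2$ and the $X_i$ are tori whose sides tend to infinity. Then a subsequence converges locally uniformly to a stable solution on $X$.
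\end{lemma}
\begin{proof}
The Arzel\`a--Ascoli theorem gives a limit, which is a solution by dominated convergence. The inequality $\langle b,Wb\rangle\le\int b^2/p$ passes to the limit for bounded $b$ with compact support, since the contribution of distant periodic copies of $b$ tends to zero. Such $b$ are dense.
\end{proof}

On the plane we need to cut off bounded functions. For $0<\delta\le1$ let $\zeta(r)=e^{-\delta|r|}$ if $X=\R^2$, and let $\zeta=1$ if $X$ is a torus. The next statement is a form of the IMS localization formula \cite{CFKS}.

\begin{lemma}\label{lem:cut}
Let $b$ be real and bounded and satisfy $Wb=b/q$, where $q$ lies between two positive constants. Then, with $C$ independent of $\delta$,
\[
\Bigl|\int_\Omega\frac{(\zeta b)^2}{q}-\langle\zeta b,W\zeta b\rangle\Bigr|\le C\delta^2\|\zeta b\|^2 .
\]
\end{lemma}
\begin{proof}
On a torus the difference is zero. On the plane the integral equals $\langle\zeta^2b,Wb\rangle$. Since the kernel $w$ of $W$ is symmetric, the difference equals $\frac12\iint w\,(\zeta(r)-\zeta(r'))^2\,b(r,c)b(r',c')$. Now use $(\zeta(r)-\zeta(r'))^2\le4\delta^2\sinh^2(|r-r'|/2)\,\zeta(r)\zeta(r')$ and Young's inequality.
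\end{proof}

The odd part of the sigmoid is
\begin{equation}\label{eq:S}
S(x)=\frac{\Upsilon(x)-\Upsilon(-x)}2=\frac{\sinh\gamma x}{2(\cosh\gamma x+\cosh\varepsilon)},\qquad\text{and}\qquad \lambda S'(0)=\frac\gamma{\gamma_c}.
\end{equation}

\begin{proposition}\label{prop:opp}
Assume that the hue kernel is opponent, or that $\varepsilon=0$ and $\omega_j\le0$ for all even $j$. Then the solutions are exactly the bounded antiperiodic functions such that $V=WS(V)$. A solution is stable if and only if
\begin{equation}\label{eq:stab}
\langle b,Wb\rangle\le\int_\Omega\frac{b^2}{S'(V)}\qquad\text{for all }b\in H.
\end{equation}
\end{proposition}
\begin{proof}
If the kernel is opponent, the range of $W$ consists of antiperiodic functions. In the other case $\Upsilon=\frac12+S$ and $W1=0$. Let $V_o$ and $V_e$ be the antiperiodic and $\pi$-periodic parts of a solution. The $\pi$-periodic part of $S(V)$ is
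\[
b=\tfrac12\bigl[S(V_o+V_e)-S(V_o-V_e)\bigr]=qV_e,
\]
with $q$ between two positive constants. Hence $Wb=V_e=b/q$. Since $W\le0$ on $\pi$-periodic functions, Lemma~\ref{lem:cut} with small $\delta$ gives $b=0$, so $V_e=0$. In both cases $W$ annihilates $\Upsilon(V)-S(V)$ when $V$ is antiperiodic. This proves the first assertion.

The $\pi$-periodic part of $p$ is $S'(V)$. Given $b\in H$, let $\tilde b=pb/S'(V)$. Then $\int\tilde b^2/p=\int b^2/S'(V)$. The difference $\tilde b-b$ is $\pi$-periodic, and it vanishes if $\varepsilon=0$. Hence $\langle\tilde b,W\tilde b\rangle=\langle b,Wb\rangle$, and stability implies \eqref{eq:stab}. Conversely, let $b\in L^2(\Omega)$ be real with antiperiodic part $b_o$. Then \eqref{eq:stab} gives
\[
\langle b,Wb\rangle\le\langle b_o,Wb_o\rangle\le\int b_o^2/S'(V)\le\int b^2/p .
\]
The last step is the inequality $(b_1-b_2)^2/(p_1+p_2)\le b_1^2/p_1+b_2^2/p_2$, applied to the values at $\theta$ and $\theta+\pi$.
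\end{proof}

Our results on reflections require a low threshold, in the following sense.

\begin{hypo}\label{hyp}
One of the following holds.
\begin{itemize}
\item[(a)] The hue kernel is exponential, $\omega_j\le0$ for all even $j$, and $\varepsilon=0$.
\item[(b)] The hue kernel is exponential and opponent, and $\cosh\varepsilon\le(13-\sqrt{105})/2$, that is $|\varepsilon|\le0.84\ldots$
\item[(c)] The hue kernel is the cosine and $\cosh\varepsilon\le2$, that is $|\varepsilon|\le\log(2+\sqrt3)=1.31\ldots$
\end{itemize}
\end{hypo}

By \eqref{eq:even}, case (a) includes the reference kernel. Proposition~\ref{prop:opp} applies in all three cases. The convexity properties of $S$ that we use are proved in Lemma~\ref{lem:S} of the Appendix.

\begin{proposition}\label{prop:sub}
Under Hypothesis~\ref{hyp}, the only solution for $\gamma\le\gamma_c$ is $V=0$.
\end{proposition}
\begin{proof}
Write $b=S(V)=qV$, so that $Wb=b/q$. We have $\lambda\le1/S'(0)$, so Lemma~\ref{lem:S}(i) gives $1/q-\lambda\ge b^4/C$. Put $Z=\int\zeta^2b^6$. On a torus, $\int b^2/q=\langle b,Wb\rangle\le\lambda\|b\|^2$ gives $Z=0$. On the plane, Lemma~\ref{lem:cut} and H\"older's inequality give
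\[
Z\le C\delta^2\int\zeta^2b^2\le C\delta^2Z^{1/3}\Bigl(\int\zeta^2\Bigr)^{2/3}\le C'\delta^{2/3}Z^{1/3}.
\]
Letting $\delta\to0$ we obtain $b=0$.
\end{proof}

\section{Solutions fixed by a hue rotation}\label{sec:rot}

Here the threshold is arbitrary. We perturb the solution by its neutral mode $\partial_\theta V$, multiplied by a phase that moves the strongest hue harmonic to the first one.

\begin{theorem}\label{thm:rot}
Let the hue kernel be broad, and let $\gamma>0$ and $\varepsilon\in\R$ be arbitrary. If a solution $V$ depends on $\theta$ and is fixed by a hue rotation other than the identity, then it is unstable. At the reference values, $\sigma(V)\ge1.9$.
\end{theorem}
\begin{proof}
Since $V$ is continuous and depends on $\theta$, the rotation has finite order $n\ge2$. The bounded function $b=\partial_\theta\Upsilon(V)=p\,\partial_\theta V$ is not zero and satisfies $Wb=b/p$. Write $f=\zeta b=\sum_jf_j(r,\varrho)e^{ij\theta}$ and put
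\[
I=\int_\Omega f^2/p,\qquad T_j=\langle f_j,(W_s\otimes W_m)f_j\rangle\ge0 .
\]
The $T_j$ are summable and vanish unless $j\in n\Z\setminus\{0\}$. Let $j_*\in n\Z\setminus\{0\}$ maximize them. With $\omega^\pm=\max(\pm\omega,0)$, define
\[
P_n=\sum_{j\ne0}\omega_{jn}^+,\qquad N_n=\sum_j\omega^-_{1+jn}.
\]
Lemma~\ref{lem:cut} gives
\[
(1-C\delta^2)I\le\langle f,Wf\rangle=\sum_j\omega_jT_j\le P_nT_{j_*}.
\]
In particular $P_n>0$, so there is no such solution for the cosine. The function $\tilde f=e^{i(1-j_*)\theta}f$ has the same modulus as $f$, and
\[
\langle\tilde f,W\tilde f\rangle=\sum_j\omega_{1+jn}T_{j_*+jn}\ge(\omega_1-N_n)T_{j_*}.
\]
We insert $\tilde f$ in \eqref{eq:sigma} and let $\delta\to0$. Provided $N_n<\omega_1$, this gives
\begin{equation}\label{eq:rate}
1+\sigma(V)\ge(\omega_1-N_n)/P_n .
\end{equation}

It remains to check that $P_n+N_n<\omega_1$. Let $a=\max(\alpha,\beta)\le2/\pi$. By \eqref{eq:omega},
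\begin{align*}
0<\omega_j&\le(1+a^2)\,\omega_1/j^2\le1.41\,\omega_1/j^2&&\text{for odd }j,\\
|\omega_j|&\le(1+a^2)\tanh(\pi a/2)\,\omega_1/j^2\le1.08\,\omega_1/j^2&&\text{for even }j\neq0 .
\end{align*}
If $n$ is even, then $N_n=0$ and $P_n\le1.08\frac{\pi^2}{12}\omega_1<0.89\,\omega_1$. If $n$ is odd, then $P_n\le1.41\frac{\pi^2}{27}\omega_1<0.52\,\omega_1$. In that case only odd $j$ contribute to $N_n$, and the numbers $|1+jn|$ are then distinct positive even integers. Hence $N_n\le1.08\frac{\pi^2}{24}\omega_1<0.45\,\omega_1$.

At the reference values, \eqref{eq:even} and $P_n>0$ force $n$ to be odd, and $P_n\le1.16\frac{\pi^2}{36}\omega_1<0.32\,\omega_1$. Moreover $\pi\omega_1>0.53$ and $\pi|\omega_j|\le0.088/j^2$ for even $j\ne0$, so $N_n<0.07\,\omega_1$. The right side of \eqref{eq:rate} then exceeds $2.9$.
\end{proof}

\section{Solutions fixed by a hue reflection}\label{sec:refl}

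We say that the hue $\theta_0$ is \emph{silent} for $V$ if $V(r,\varrho,\theta_0)=0$ for all $r$ and $\varrho$. An antiperiodic solution fixed by $\theta\mapsto\pi-\theta$ is odd in $\theta$, so the hue $0$ is silent.

\begin{theorem}\label{thm:refl}
Assume Hypothesis~\ref{hyp}. Let $\gamma>0$, and let $V$ be a nonzero solution on the plane or on a torus.
\begin{enumerate}
\item If $V$ is fixed by a hue reflection, then $V$ is unstable.
\item If the hue kernel is broad and $V$ has a silent hue, then $V$ is unstable.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. By Proposition~\ref{prop:sub} we have $\gamma>\gamma_c$. After a hue rotation we may assume that the reflection is $\theta\mapsto\pi-\theta$ in case (1), and that the silent hue is $0$ in case (2). We suppose that the solution is stable and derive a contradiction.

The difficulty is that $w_s$ changes sign, so that solutions cannot be compared pointwise. We recover a comparison principle by taking mean squares in space.

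\subsection{Averaging over the cortex}\label{ss:av}
The closure of the set of spatial translates of the solution is compact for locally uniform convergence. It carries a translation-invariant probability measure, obtained as a weak limit of averages over large discs (the Krylov--Bogolyubov construction). From now on $V$ denotes a random element with this law, and $\E$ denotes the expectation. On a torus $\E$ is the spatial mean. By Lemma~\ref{lem:limit}, every realization is a stable solution with the same reflection symmetry or silent hue. Realizations are allowed to be zero. The law of $V(r,\cdot)$ does not depend on $r$, and we omit $r$ inside expectations.

\begin{lemma}\label{lem:av}
\begin{enumerate}
\item[(i)] If $Z(r)$ is a continuous real function of $V(r,\cdot)$, then $\E(W_sZ)^2\le\Lambda^2\,\E Z^2$.
\item[(ii)] For each $c$ we have $\E V(c)=0$. If $|V(c)|$ is almost surely equal to a constant, that constant is $0$.
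\item[(iii)] Let $\bar p(c)=\E S'(V(c))$. For every real antiperiodic $b\in L^2(\Omega_c)$,
\begin{equation}\label{eq:avstab}
\Lambda\langle b,W_cb\rangle\le\int_{\Omega_c}b^2/\bar p .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Bochner's theorem, $r\mapsto\E Z(0)Z(r)$ is the Fourier transform of a positive measure of mass $\E Z^2$ on the wave vectors of $X$. The left side is the integral of $\hat w_s^2$ against this measure.

(ii) We have $V(\cdot,c)=w_s*Z$ with $Z$ bounded and stationary, and $\int w_s=0$. This gives $\E V(c)=0$. It also shows that the mean of $V(\cdot,c)$ over a disc of radius $L$ is $O(1/L)$, since the means of $Z$ over this disc and over its translate by $z$ differ by $O(|z|/L)$. Now suppose that $|V(c)|=a$ almost surely. Then almost surely $|V(r,c)|=a$ at all rational points $r$. By continuity $V(\cdot,c)$ is identically $a$ or identically $-a$, so $a=0$.

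(iii) Take a real $\phi\in L^2(X)$ of norm one, and let $B=S'(V)\,\phi\,b/\bar p$. This is a random element of $H$ with mean $\phi\,b$. The quadratic form of $W$ is convex on $H$, so Jensen's inequality and \eqref{eq:stab} give
\[
\langle\phi,W_s\phi\rangle\langle b,W_cb\rangle\le\E\langle B,WB\rangle\le\E\int_\Omega\frac{B^2}{S'(V)}=\int_{\Omega_c}\frac{b^2}{\bar p}.
\]
Now take the supremum over $\phi$.
\end{proof}

\subsection{Positive kernels on half of the hue circle}
In this subsection and the next, the hue kernel is exponential. For antiperiodic $f$ we have $W_af(\theta)=\frac1\pi\int_0^\pi w_o(\theta-\theta')f(\theta')\,d\theta'$, where $w_o$ is the antiperiodic part of $w_a$. It is even, and on $[0,\pi]$
\[
w_o(\theta)=\mu e^{-\pi\alpha/2}\sinh\alpha\bigl(\tfrac\pi2-\theta\bigr)+\nu e^{-\pi\beta/2}\sinh\beta\bigl(\tfrac\pi2-\theta\bigr).
\]
For $\theta,\theta'\in[0,\pi]$ define
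\[
g_1(\theta,\theta')=\frac{w_o(\theta-\theta')-w_o(\theta+\theta')}2,\qquad
g_2(\theta,\theta')=w_o(\theta-\theta')-\frac{w_o(\theta)w_o(\theta')}{w_o(0)}.
\]

\begin{lemma}\label{lem:g}
There is $c_0>0$ such that $g_1(\theta,\theta')\ge c_0\sin\theta\sin\theta'$. If the kernel is broad, then $g_2\ge0$.
\end{lemma}
\begin{proof}
We have $w_o'\le-c_0<0$ on $(0,\pi)$. The distance from $\theta+\theta'$ to $2\pi\Z$ exceeds $|\theta-\theta'|$ by $2\min(\theta,\theta',\pi-\theta,\pi-\theta')$, which is at least $2\sin\theta\sin\theta'$. This proves the first claim.

For the second, let $\theta'\le\theta$. If $\theta\le\pi/2$, then $w_o(\theta-\theta')\ge w_o(\theta)\ge0$ and $w_o(0)\ge w_o(\theta')$, so $g_2\ge0$. The case $\theta'\ge\pi/2$ follows from $w_o(\pi-\theta)=-w_o(\theta)$. In the remaining case put $x=\theta'$ and $y=\pi-\theta$, which both lie in $[0,\pi/2)$. We must show that
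\[
w_o(0)\,w_o(x+y)\le w_o(x)\,w_o(y).
\]
This is clear if $x+y\ge\pi/2$. Otherwise it suffices that $\log w_o$ be concave on $[0,\pi/2)$. On this interval $0\le w_o''\le(2/\pi)^2w_o$. Convexity and $w_o(\pi/2)=0$ give $-w_o'\ge(2/\pi)w_o$. Hence $w_ow_o''\le(w_o')^2$.
\end{proof}

Let $Q=[0,1]\times[0,\pi]$. For $i=1,2$ let $G_i$ be the integral operator on $Q$ with kernel $\pi^{-1}w_m(\varrho,\varrho')g_i(\theta,\theta')$, with respect to $d\varrho'd\theta'$. If $f$ is symmetric about $\theta=\pi/2$, then
\begin{equation}\label{eq:G12}
G_1f=G_2f=W_cf\quad\text{on }Q,
\end{equation}
where $f$ is extended antiperiodically on the right. This follows from the substitution $\theta'\mapsto\pi-\theta'$. In case ($i$) of the theorem we have
\begin{equation}\label{eq:VG}
V=(W_s\otimes G_i)S(V)\quad\text{on }X\times Q .
\end{equation}
For $i=1$ this is \eqref{eq:G12}. For $i=2$ the term subtracted in $g_2$ contributes $V(r,\varrho,0)\,w_o(\theta)/w_o(0)=0$. In both cases the kernel of $G_i$ is nonnegative.

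\subsection{Comparison with one hypercolumn}
We first construct the tuning curve of an isolated hypercolumn with connectivity $\Lambda W_c$. Since $\lambda S'(0)>1$, the function $U_0=\eta\,\mathsf e(\varrho)\sin\theta$ satisfies $U_0\le\Lambda G_1S(U_0)$ on $Q$ for small $\eta>0$. The iterates $U_{j+1}=\Lambda G_1S(U_j)$ increase. They are symmetric about $\pi/2$, vanish at $\theta=0$ and $\theta=\pi$, and are uniformly Lipschitz. Their limit, extended antiperiodically, satisfies
\begin{equation}\label{eq:U}
U=\Lambda W_cS(U),\qquad C^{-1}\sin\theta\le U\le C\sin\theta\ \text{ on }Q.
\end{equation}

\begin{proposition}\label{prop:comp}
The root mean square $R(c)=(\E V(c)^2)^{1/2}$ satisfies $R\le U$ on $Q$.
\end{proposition}
\begin{proof}
We apply Minkowski's inequality and Lemma~\ref{lem:av}(i) to \eqref{eq:VG}. We then apply Jensen's inequality to $y\mapsto S(\sqrt y)^2$, which is concave by Lemma~\ref{lem:S}(i). This gives
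\[
R\le\Lambda G_i\bigl[(\E S(V)^2)^{1/2}\bigr]\le\Lambda G_iS(R).
\]
Since $V$ is Lipschitz and vanishes at $\theta=0$ and $\theta=\pi$, the number $t=\sup_{0<\theta<\pi}R/U$ is finite. Suppose that $t>1$. The function $f=tS(U)-S(tU)$ is symmetric about $\pi/2$, and it is positive for $0<\theta<\pi$ because $S$ is strictly concave on $[0,\infty)$. By \eqref{eq:G12} and \eqref{eq:U},
\[
R\le\Lambda G_iS(tU)=tU-\Lambda G_1f .
\]
Lemma~\ref{lem:g} and \eqref{eq:U} give $\Lambda G_1f\ge c_1U$ for some $c_1>0$. This contradicts the definition of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refl} in cases (a) and (b)]
By Lemma~\ref{lem:S}, $y\mapsto S'(\sqrt y)$ is strictly convex and strictly decreasing. Hence
\begin{equation}\label{eq:pbar}
\bar p\ge S'(R)\ge S'(U)
\end{equation}
on $Q$, and on all of $\Omega_c$ by $\pi$-periodicity. Thus the averaged field is at least as excitable as the hypercolumn.

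The hypercolumn has a neutral mode. Differentiating \eqref{eq:U}, we see that $b=S'(U)\,\partial_\theta U$ satisfies $\Lambda W_cb=b/S'(U)$. With this choice \eqref{eq:avstab} becomes
\[
\int_{\Omega_c}\frac{b^2}{S'(U)}\le\int_{\Omega_c}\frac{b^2}{\bar p}.
\]
By continuity, both inequalities in \eqref{eq:pbar} are therefore equalities wherever $b\ne0$. Choose such a color $c$ with $0<\theta<\pi$. By strict convexity and strict monotonicity, $|V(c)|=U(c)>0$ almost surely. This contradicts Lemma~\ref{lem:av}(ii).
\end{proof}

\subsection{The cosine kernel}
Here the concavity of $S$ is enough.

\begin{proof}[Proof of Theorem~\ref{thm:refl} in case (c)]
Every solution is a linear combination of $\cos\theta$ and $\sin\theta$. Since the hue $0$ is silent, $V=u(r,\varrho)\sin\theta$. Put
\[
m(u)=\int_\Sc S(u\sin\theta)\sin\theta\,\frac{d\theta}{2\pi},\qquad
\chi(u)=\int_\Sc S'(u\sin\theta)\cos^2\theta\,\frac{d\theta}{2\pi}.
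\]
The equation reads $u=(W_s\otimes W_m)m(u)$, and integration by parts gives $m(u)=u\chi(u)$. Both $m(u)^2$ and $1/\chi(u)$ are strictly increasing functions of $|u|$.

Insert $b=S'(V)\,\phi(r)\,y(\varrho)\cos\theta/\chi(u)$ in \eqref{eq:stab}. The result is
\[
\langle\phi,W_s\phi\rangle\langle y,W_my\rangle\le\iint\frac{\phi^2y^2}{\chi(u)}\,dr\,d\varrho .
\]
Taking the expectation, and then the supremum over $\|\phi\|=1$, we get
\begin{equation}\label{eq:cos}
\Lambda\langle y,W_my\rangle\le\int_0^1y^2\,\E[1/\chi(u)]\,d\varrho .
\end{equation}
Let $M(\varrho)=(\E m(u)^2)^{1/2}$. The equation, the Cauchy--Schwarz inequality, Lemma~\ref{lem:av}(i) and \eqref{eq:cos} give
\[
\int_0^1\E[m^2/\chi]\,d\varrho=\int_0^1\E[m\,u]\,d\varrho\le\Lambda\langle M,W_mM\rangle\le\int_0^1\E[m^2]\,\E[1/\chi]\,d\varrho .
\]
Two strictly increasing functions of $|u|$ have positive covariance unless $|u|$ is almost surely constant. So $|u|$ is almost surely constant for each $\varrho$, and $u=0$ by Lemma~\ref{lem:av}(ii). Then $\chi=\omega_1S'(0)$, and \eqref{eq:cos} with $y=\mathsf e$ gives $\lambda S'(0)\le1$. This contradicts $\gamma>\gamma_c$.
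\end{proof}

\section{The stable hallucinations}\label{sec:stable}

In this section we assume Hypothesis~\ref{hyp} and $\gamma>\gamma_c$, so that $V=0$ is unstable. The first two corollaries apply to the reference kernel at $\varepsilon=0$.

\begin{corollary}\label{cor:free}
Stable solutions exist on $X$. If the hue kernel is broad, none of them is fixed by an element of the hue group $O(2)$ other than the identity.
\end{corollary}
\begin{proof}
On a torus, let $\Phi'=S$ and minimize $\frac12\|f\|^2-\int\Phi(W^{1/2}f)$ over $f\in H$. A minimizer exists because $\Phi$ is Lipschitz and $W^{1/2}$ is compact on $H$. The first variation shows that $V=W^{1/2}f$ satisfies $V=WS(V)$. The second shows that $W^{1/2}S'(V)W^{1/2}\le1$, which is equivalent to \eqref{eq:stab}. Lemma~\ref{lem:limit} then gives a stable solution on the plane.

A stable solution is nonzero and antiperiodic, so it depends on $\theta$. Theorems~\ref{thm:rot} and \ref{thm:refl} now apply.
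\end{proof}

Because Theorem~\ref{thm:refl} covers all bounded solutions on the plane, it yields local bounds that are independent of the size of the cortex.

\begin{corollary}\label{cor:local}
Let the hue kernel be broad, and let $\gamma$ exceed the critical gain of the plane. There are $L,\eta>0$ with the following property. Let $V$ be a stable solution on the plane or on a torus of side at least $L$, for a gain and a threshold within $\eta$ of $\gamma$ and $\varepsilon$. Then for every disc $D$ of radius $L$ and every hue $\theta_0$,
\[
\max_{D\times[0,1]}V(r,\varrho,\theta_0)\ge\eta,\qquad
\max_{D\times\Omega_c}|V(r,\varrho,2\theta_0-\theta)-V(r,\varrho,\theta)|\ge\eta .
\]
\end{corollary}
\begin{proof}
Otherwise take counterexamples with $L=i$ and $\eta=1/i$, and move them so that $D$ is centered at the origin and $\theta_0=0$. Lemma~\ref{lem:limit} gives a stable solution on the plane which is even in $\theta$ or satisfies $V(\cdot,\cdot,0)\le0$. The first possibility contradicts Theorem~\ref{thm:refl}(1). In the second, average over translates as in Section~\ref{ss:av}. The identity $\E V(c)=0$ uses only the balance of $w_s$, and it shows that the hue $0$ is almost surely silent. This contradicts Theorem~\ref{thm:refl}(2).
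\end{proof}

When the two exponentials have the same rate, more is true: the preferred hue is constant on no set of positive measure.

\begin{corollary}\label{cor:null}
Suppose that $\alpha=\beta$ or that the hue kernel is the cosine. Let $V$ be stable and let $\theta_0\in\Sc$. Then the set of $(r,\varrho)$ such that $\theta_0$ maximizes $V(r,\varrho,\cdot)$ has measure zero.
\end{corollary}
\begin{proof}
The function $F(r,\varrho)=\partial_\theta V(r,\varrho,\theta_0)$ vanishes on this set. It is analytic in $r$, being the convolution of a bounded function with $w_s$. As a function of $\varrho$ with values in $C_b(X\times\Sc)$, the solution satisfies the analytic differential equation
\[
\partial_\varrho^2V=\xi^2V-\xi(W_s\otimes W_a)S(V),
\]
so it is analytic on $(0,1)$. Hence $F(r,\cdot)$ is the image under $W_m$ of an analytic function, and is analytic on $(0,1)$ too. If the set had positive measure, Fubini's theorem would give $F\equiv0$.

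For the cosine, $F\equiv0$ means that $V$ is symmetric about $\theta_0$. If $\alpha=\beta$, then \eqref{eq:omega} and antiperiodicity give
\[
\partial_\theta^2V=\alpha^2V-(1+\alpha^2)\,\omega_1(W_s\otimes W_m)S(V).
\]
This is a Lipschitz differential equation in $C_b(X\times[0,1])$. Its two solutions $V(\theta)$ and $V(2\theta_0-\theta)$ have the same Cauchy data at $\theta_0$, so they coincide. In both cases Theorem~\ref{thm:refl}(1) is contradicted.
\end{proof}

\section{Examples of stable symmetric planforms}\label{sec:ex}

In this section $X$ is a torus on which all the wave vectors that maximize $\hat w_s$ have the same length. This holds for all $l$ outside a countable set, since for $t>1$ the analytic function $\hat w_s(tk)-\hat w_s(k)$ of $|k|$ has isolated zeros. We fix one maximizing wave vector $k$ and write $x=k\cdot r$.

If $k'$ and $k''$ are maximizing and $k'-k''\in2k\Z$, then $k'=k''$ or $k'=-k''=\pm k$. Consequently, within the top eigenspace of $W_s$, multiplication by a $\pi$-periodic function of $x$ acts on the modes $k'\neq\pm k$ as its mean in $x$.

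\subsection{Two-color stripes at a higher threshold}

\begin{theorem}\label{thm:stripes}
Let $X$ be such a torus and let the hue kernel be opponent. If $\cosh\varepsilon-2$ is positive and small enough, then for some gain there is a nonzero stable solution that is even in $\theta$. In particular, the bound $\log(2+\sqrt3)$ in Hypothesis~\ref{hyp}(c) cannot be increased in Theorem~\ref{thm:refl}.
\end{theorem}
\begin{proof}
Let $\eta=(\cosh\varepsilon-2)/(6+6\cosh\varepsilon)$ and $K=W/\lambda$. Put $\gamma=\gamma_c(1+\eta^2g)$ and $\gamma V=\sqrt\eta\,u$, with $g$ to be chosen. By Proposition~\ref{prop:opp} and the expansion \eqref{eq:taylor}, the equation is
\[
u=K\bigl[u+\eta^2\bigl(gu+u^3-u^5/180+O(\eta)\bigr)\bigr],
\]
where the remainder is smooth in $(u,\eta)$. We solve it among continuous functions of $(x,\varrho,\theta)$ that are even in $x$, and even and antiperiodic in $\theta$. On this space $K$ is compact, and $\ker(1-K)$ is spanned by $\phi=\mathsf e\cos x\cos\theta$.

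Write $u=t\phi+v$ with $v\perp\phi$, and divide the component of the equation along $\phi$ by $\eta^2$. At $\eta=0$ the system reduces to $v=0$ and
\[
t\Bigl(g+\frac9{16}A-\frac{25}{64}B\Bigr)=0,\qquad A=t^2\int_0^1\mathsf e^4,\quad B=\frac{t^4}{180}\int_0^1\mathsf e^6 .
\]
Choose $t>0$ such that $A=B$, and then $g=-11A/64$. The derivative of the left side in $t$ is $-28A/64\neq0$. The implicit function theorem gives a solution $u=t\phi+O(\eta)$.

For this solution, $\lambda S'(V)=1+\eta^2\Theta+O(\eta^3)$ with $\Theta=g+3(t\phi)^2-(t\phi)^4/36$. Let $\Pi$ be the orthogonal projection of $H$ onto $\ker(1-K)$. By first-order perturbation theory, the compact operator $\sqrt{S'(V)}\,W\sqrt{S'(V)}$ on $H$ has the eigenvalues $1+\eta^2\tau+O(\eta^3)$, where $\tau$ runs over the eigenvalues of $\Pi\Theta\Pi$ on the range of $\Pi$. The rest of its spectrum stays below $1$.

The operator $\Pi\Theta\Pi$ is diagonal in the basis of products of $\mathsf e$, a spatial sine or cosine, and $\cos\theta$ or $\sin\theta$. The means of $(\cos^2,\cos^4)$ for the normalized weights $\cos^2$, $\sin^2$ and $1$ are $(\frac34,\frac58)$, $(\frac14,\frac18)$ and $(\frac12,\frac38)$. If $(a_2,a_4)$ and $(a_2',a_4')$ are the pairs belonging to the spatial and hue factors, then $\tau=g+(3a_2a_2'-5a_4a_4')A$. The values of $64\tau/A$ are as follows.
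\[
\begin{array}{c|ccc}
&\cos x&\sin x&\text{modes }k'\ne\pm k\\ \hline
\cos\theta&-28&0&-14\\
\sin\theta&0&-4&-2
\end{array}
\]
For small $\eta>0$, all eigenvalues but two are therefore smaller than $1$. These two are equal to $1$, because $\partial_xV$ and $\partial_\theta V$ are independent neutral modes. Hence \eqref{eq:stab} holds.
\end{proof}

\subsection{Several hues at each point for a narrow kernel}

\begin{theorem}\label{thm:multi}
Let $X$ be such a torus and let $n\ge3$ be odd. Take $\varepsilon=0$ and the kernel \eqref{eq:wa} with $\mu=\nu$ and $\alpha=\beta$. If $\alpha$ is large enough, then for some gain there is a stable solution that depends on $\theta$ and is fixed by the hue rotation of angle $2\pi/n$.
\end{theorem}
\begin{proof}
Let $h=\alpha^{-2}$. On $H$ we have $W=\lambda(1+h)K_h$, where
\[
K_h=(\Lambda\lambda_m)^{-1}\,W_s\otimes W_m\otimes(1-h\partial_\theta^2)^{-1}.
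\]
Define $\gamma$ by $\gamma\lambda(1+h)/4=1+4n^2h$, and put $\gamma V=2\sqrt{3h}\,u$. Since $S(V)=\frac12\tanh(\gamma V/2)$, the equation is
\[
u=K_h\bigl[u+h\bigl(4n^2u-u^3+O(h)\bigr)\bigr].
\]
We solve it among continuous functions of $\varrho$ and $\psi=x+n\theta$ that are even and antiperiodic in $\psi$. On this space $K_h$ is compact, and it depends continuously on $h\ge0$ in operator norm because $\hat w_s(jk)$ decays rapidly in $j$. The kernel of $1-K_0$ is spanned by $\phi=\mathsf e\cos\psi$, and $K_h\phi=\phi/(1+n^2h)$. Arguing as before, we find the reduced equation $t(3n^2-\frac34A)=0$, where $A=t^2\int\mathsf e^4$. Its simple root with $A=4n^2$ gives a solution $u=t\phi+o(1)$ as $h\to0$. This solution has the required symmetry.

Put $q=\lambda(1+h)S'(V)$. Then $q=1+h\Theta+o(h)$ uniformly, with $\Theta=4n^2-3(t\phi)^2$. Let $E\subset H$ be the span of the eigenfunctions of $K_hq$ with eigenvalues at least $1$. It contains $\partial_\theta V$, which has eigenvalue $1$. It therefore suffices to show that $\dim E\le1$.

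The eigenfunctions can be chosen orthogonal for the weight $q$. Hence $\langle v,K_h^{-1}v\rangle\le\int qv^2$ for $v\in E$, the inverse being taken on the range of $K_h$. Let $\Pi$ be the orthogonal projection of $H$ onto $\ker(1-K_0)$. It acts on the variables $(r,\varrho)$ only. The spectral gap of $W_s\otimes W_m$ provides $c_2>0$, independent of $h$, such that
\[
c_2\|v-\Pi v\|^2+h\|\partial_\theta\Pi v\|^2\le h\int\Theta v^2+o(h)\|v\|^2\qquad(v\in E).
\]
It follows that $\|v-\Pi v\|=O(\sqrt h)\|v\|$ on $E$. So $\Pi$ is injective on $E$, and the form $\mathcal Q(z)=\|\partial_\theta z\|^2-\int\Theta z^2$ satisfies $\mathcal Q(z)\le o(1)\|z\|^2$ on $\Pi E$.

On the range of $\Pi$, the form $\mathcal Q$ is independent of $h$ and has discrete spectrum. It splits according to the pairs $\pm k'$ of maximizing wave vectors. For $k'\ne\pm k$ and $z=\mathsf e\operatorname{Re}(y(\theta)e^{ik'\cdot r})$, it is a positive multiple of $\int(|y'|^2+2n^2|y|^2)$. For $z=\mathsf e\,(y_1\cos\psi-y_2\sin\psi)$, with real $\pi$-periodic functions $y_1,y_2$ of $\theta$, it is a positive multiple of
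\[
\int\bigl[(y_1'-ny_2)^2+(y_2'+ny_1)^2+5n^2y_1^2-n^2y_2^2\bigr]
=\int\bigl[(y_1')^2+(y_2'+2ny_1)^2+2n^2y_1^2\bigr].
\]
Thus $\mathcal Q\ge0$, with a one-dimensional kernel, and its second eigenvalue is positive. By the min-max principle, $\dim E\le1$ for small $h$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the hue kernel of \cite{FSV}, at zero threshold, no nonzero solution with a hue symmetry is stable. This covers the branches that continue the planforms of \cite{FSV} among functions even in the hue, their secondary branches in that class, and any solution of that class not connected to them. It does not contradict the computations of \cite{FSV}, which concern a different equation posed on one diameter of the color disc. It shows that the stability of two-color stripes found there does not carry over to the full hue circle. Symmetries that combine a hue transformation with a motion of the cortex are not excluded by our results.

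The closest mathematical result that we know is due to Ignat, Nguyen, Slastikov and Zarnescu \cite{INSZ}. For Ginzburg--Landau energies with a potential convex in $|u|^2$, they show that a critical point confined to a hyperplane is stable only if it is a minimizer. The same principle governs rank-deficient local minima in low-rank semidefinite programming \cite{JBAS}, and our argument for the cosine kernel is in this spirit. For the exponential kernel the state at each point is a whole tuning curve, and the local energy is not a function of a modulus. Proposition~\ref{prop:comp} takes the place of the missing convexity. Its last step is Krasnosel'skii's comparison for concave operators \cite{Kr}. Testing stability with a derivative of a solution goes back to \cite{CH,Ma}. In Theorem~\ref{thm:refl} the derivative is taken from a solution of a different equation, that of one hypercolumn. Multiplying a neutral mode by a phase, as in Theorem~\ref{thm:rot}, is the usual device behind sideband instabilities. The examples of Section~\ref{sec:ex} realize two known mechanisms in this model: the stabilization of standing waves at a degenerate $O(2)$ bifurcation \cite{Kn}, and Eckhaus restabilization \cite{TB}, here along the hue circle.

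Some cases remain open. For opponent exponential kernels, we locate the infimum of the thresholds $|\varepsilon|$ that allow a stable reflection-symmetric hallucination only between $0.84\ldots$ and $\log(2+\sqrt3)$. For the reference kernel and $\varepsilon\ne0$, we exclude reflections only on large cortices and for $|\varepsilon|$ below a bound depending on the gain (Corollary~\ref{cor:local}). In particular, we do not decide whether the spots and localized patterns computed in \cite{FSV} at $\varepsilon=2.3$ and $\varepsilon=2.9$ have stable counterparts in the full model.

\appendix
\section{The sigmoid}

By \eqref{eq:S}, $S$ is a rescaling of $s(x)=\sinh x/(\cosh x+\kappa)$, where $\kappa=\cosh\varepsilon\ge1$. Its Taylor expansion is
\begin{equation}\label{eq:taylor}
(1+\kappa)s(x)=x+\frac{\kappa-2}{6(1+\kappa)}\,x^3-d(\kappa)\,x^5+O(x^7),\qquad d(2)=\frac1{180},
\end{equation}
with $d$ smooth.

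\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(i)] If $\kappa\le2$, then $S$ is strictly increasing and strictly concave on $[0,\infty)$, and $y\mapsto S(\sqrt y)^2$ is concave. On each bounded interval, $x/S(x)-1/S'(0)\ge x^4/C$ for some $C>0$.
\item[(ii)] If $\kappa\le(13-\sqrt{105})/2$, then $y\mapsto S'(\sqrt y)$ is strictly convex.
\end{enumerate}
\end{lemma}
\begin{proof}
With $z=\cosh x$ and $a=2/\kappa-\kappa$,
\[
s'(x)=\frac{1+\kappa z}{(z+\kappa)^2},\qquad s''(x)=-\frac{\kappa(z+a)\sinh x}{(z+\kappa)^3}.
\]
(i) For $1\le\kappa\le2$ we have $-1\le a\le1$, so $s''<0$ for $x>0$. Hence $s'(x)$ and $s(x)/x$ are positive and strictly decreasing. Their product is the derivative of $s(\sqrt y)^2$ at $y=x^2$, which gives the concavity. The last claim follows from \eqref{eq:taylor} near $0$, and from strict concavity elsewhere.

(ii) We must show that
\[
-\frac{s''(x)}x=\kappa\cdot\frac{\sinh x}{x(z+2)}\cdot\frac{(z+2)(z+a)}{(z+\kappa)^3}
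\]
is strictly decreasing. The middle factor is strictly decreasing, by the proof of (i) with $\kappa=2$. The logarithmic derivative in $z$ of the last factor, multiplied by $(z+\kappa)(z+a)>0$, equals
\[
\kappa-2a-z-(2-\kappa)\frac{z+a}{z+2}.
\]
This expression decreases in $z$, so it suffices to check the sign at $z=1$. There the logarithmic derivative is
\[
\frac13+\frac1{1+a}-\frac3{1+\kappa}=-\frac{\kappa^2-13\kappa+16}{3(2-\kappa)(1+\kappa)}\le0 .\qedhere
\]
\end{proof}

\end{document}
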